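\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assmp}{Assumption}[section]
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dd}{\mathfrak d}

\begin{document}

\title{A Gaussian Comparison Theorem for Robust Covariance Estimation under General Metric Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether every guarantee for covariance estimation from Gaussian data survives heavy tails. Assume that quadratic forms of the whitened data have variance at most $\kappa$ times their squared Frobenius norm. Take any covariance model of finite metric entropy, any totally bounded metric loss, and any estimator based on $m$ Gaussian observations. We prove that there is a robust estimator whose risk, at every covariance matrix in the model, is at most a logarithmic multiple of the Gaussian risk plus a prescribed tolerance. Its sample size is of order $\kappa m$ times a logarithm, plus $\kappa$ times the entropy of the model. The risk factor can be made constant at the cost of a small polynomial factor in the sample size. The result covers the spectral norm and applies to approximate factor models with observed factors. If the errors are independent of the factors and across known groups of bounded size, marginal fourth moments suffice for estimating their covariance, and the dimension may far exceed the sample size. Two lower bounds show that some loss in risk and the entropy term are unavoidable. The estimator is not claimed to be computationally efficient.
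\end{abstract}

\textbf{Keywords:} Robust covariance matrix, Approximate factor model, Comparison of experiments, Rate distortion.

\section{Introduction}

Much of the theory of large covariance matrices was developed for Gaussian or sub-Gaussian data. Optimal rates are known for sparse, banded, Toeplitz and spiked matrices, for their inverses and for their eigenspaces; see Cai, Ren and Zhou (2016). Financial returns have much heavier tails, so it matters how much of this theory remains true when only a few moments exist.

Fan, Wang and Zhong (2016) studied this question in the approximate factor model
\begin{equation}\label{model}
y_t=Bf_t+u_t,\qquad t\le n,
\end{equation}
where $y_t\in\mathbb R^p$ and $f_t\in\mathbb R^r$ are observed, and $u_t$ is uncorrelated with $f_t$ and has a sparse covariance matrix $\Sigma_u$. They estimate the joint covariance of $z_t=(y_t^T,f_t^T)^T$ entry by entry with Huber's loss. They then show that any pilot estimator that is accurate in max norm reproduces, under four moments, the light-tailed rates of Fan, Liao and Mincheva (2011). Avella-Medina et al.\ (2018) and Ke et al.\ (2019) use robust pilots for other structures. This strategy applies when the Gaussian analysis uses the data only through a deviation bound that the pilot also satisfies.

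Other results treat a particular loss or an unconstrained parameter. Mendelson and Zhivotovskiy (2020), Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2024) consider unstructured covariance matrices in spectral norm. Bartl and Mendelson (2025) estimate means uniformly over a function class by generic chaining. For star-shaped constraints, Peng, Prasadan and Neykov (2026) treat heavy-tailed means in Euclidean norm, and Ozminkowski, Jiang and Neykov (2026) treat contaminated Gaussian covariances in Frobenius norm. Cherapanamjeri and Lee (2024) give a general reduction, but it starts from an estimator that already resists adversarial contamination.

This paper starts from an arbitrary estimator $T$ that is known to work only for Gaussian data, and uses nothing about it except its risk. The covariance model need not be sparse, convex or star-shaped, and the loss $\varrho$ is a general metric. Under the fourth-moment condition \eqref{kappa} with constant $\kappa$, we obtain an estimator $\widehat T$ such that, at every covariance matrix in the model,
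\begin{equation}\label{informal}
\text{heavy-tailed risk of }\widehat T\ \le\ 13J\times\text{Gaussian risk of }T\ +\ \text{tolerance}.
\end{equation}
If $T$ uses $m$ observations, $\widehat T$ uses about $\kappa(Jm+\dd)$, where $\dd$ is the metric entropy of the model at a constant scale. For the usual matrix norms on a factor model with bounded parameters, $J=O(\log n)$. Because \eqref{informal} holds pointwise, adaptive guarantees and oracle inequalities transfer along with minimax bounds. The Gaussian rate need not be known.

The proof has two parts. The first compares heavy-tailed and Gaussian samples for squared error. It combines Taylor expansions estimated by $U$-statistics, as in Zhou, Li and Zhang (2021) and Chang and Kuchibhotla (2026), with a Bhattacharyya-type bound of all orders for the Wishart family. The determinant expansion behind that bound is classical (Faraut and Kor\'anyi, 1990). We then pass to conditional mutual information, in the spirit of the ``less noisy'' order of K\"orner and Marton (1977) and its $\chi^2$ characterization by Makur and Polyanskiy (2018).

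The second part is the main step. A comparison for squared error does not directly control the spectral norm, or other metrics far from Euclidean. We follow the rate-distortion functional (Berger, 1971) of the posterior distribution as new batches of data arrive. A few batches divide the description rate by a constant, while adding only a multiple of the Gaussian risk to the distortion. After logarithmically many rounds no description is needed, so the posterior has concentrated. The argument borrows the stability of Gibbs distributions from McSherry and Talwar (2007), and a pigeonhole step for mutual information familiar from Raghavendra and Tan (2012).

The result has three limitations. It proves existence and gives no efficient algorithm. We do not know whether the logarithms can be replaced by constants. Finally, for an unknown sparsity pattern with $s$ nonzero entries per row, it needs $n\gtrsim p(r+s)\log p$. Theorem \ref{thm:lower} shows that a statement of this generality fails at $n=p^\beta$ for every $\beta<1$.

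We write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral, Frobenius and max norms. For $S\succ0$, put $|A|_S=\|S^{-1/2}AS^{-1/2}\|_F$. The $j$th derivative $\nabla^jh$ of a function of a symmetric matrix is a tensor, and $\|\nabla^jh\|_F$ is its Hilbert--Schmidt norm. Rising and falling factorials are $(x)_j$ and $x^{\underline j}$. Mutual information is $I(\cdot\,;\cdot)$, and $C,c$ are positive constants, universal unless stated otherwise.

Section \ref{sec:est} gives the assumptions and the estimator. Section \ref{sec:theory} states the comparison theorem, its consequences for factor models and the lower bounds. All proofs are in the appendix.

\section{Robust estimation in a general metric}\label{sec:est}

\subsection{Assumptions}

We observe centered vectors $z_1,\dots,z_n$. Their coordinates are divided into $G$ known groups, $z_t=(z_{1t},\dots,z_{Gt})$. The main case is $G=1$, which imposes no independence between coordinates.

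\begin{assmp}\label{a1}
The vectors $z_{gt}$, $g\le G$, $t\le n$, are independent, and $Ez_{gt}z_{gt}^T=\Sigma_g\succ0$. For a known $\kappa\ge2$ and all symmetric $A$,
\begin{equation}\label{kappa}
\Var(z_{gt}^TAz_{gt})\le\kappa\,\|\Sigma_g^{1/2}A\Sigma_g^{1/2}\|_F^2 .
\end{equation}
\end{assmp}

Write $\Sigma=\diag(\Sigma_1,\dots,\Sigma_G)$. The observations need not be identically distributed. Gaussian vectors have $\kappa=2$. A linear image of independent standardized variables with fourth moments at most $\mu_4$ satisfies \eqref{kappa} with $\kappa=\max(2,\mu_4-1)$. The condition is invariant under invertible linear maps. In model \eqref{model} it is therefore a condition on $(u_t,f_t)$, unaffected by the strength of the factors.

For well-conditioned groups of bounded size, \eqref{kappa} follows from marginal fourth moments. For large groups it is stronger: a multivariate $t$ vector with a fixed number of degrees of freedom above four has $\kappa$ proportional to its dimension. A factor $\kappa$ in the sample size cannot be avoided. Indeed, if a scalar $z_t$ is symmetric and $z_t^2$ is gamma with shape $1/\kappa$, then by sufficiency $n$ observations are equivalent to $2n/\kappa$ Gaussian ones.

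\begin{assmp}\label{a2}
The matrix $\Sigma$ belongs to a known set $\mathcal C$. For each $g$ there is a set $\mathcal N_g$ of at most $e^{\dd}$ positive definite matrices such that $\min_{S\in\mathcal N_g}|\Sigma_g-S|_S\le1/1500$ for all $\Sigma\in\mathcal C$.
\end{assmp}

In typical models, $\dd$ is the number of free parameters in one group, up to a logarithm. The set $\mathcal C$ may couple the parameters of different groups in any way.

\begin{assmp}\label{a3}
The target $\theta(\Sigma)$ lies in a separable metric space $(\mathcal M,\varrho)$. The set $\theta(\mathcal C)$ has diameter at most $D$ and contains an $\epsilon$-net $\mathcal V$ with $\log|\mathcal V|\le H$, where $H\ge1$ and $\epsilon>0$.
\end{assmp}

Let $\Xi=(\xi_1,\dots,\xi_m)$ be iid $N(0,\Sigma)$. For a measurable $\mathcal M$-valued estimator $T$, define its Gaussian risk by
\[
\rho_T(\Sigma)=E\,\varrho\big(T(\Xi),\theta(\Sigma)\big).
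\]

\subsection{The estimator}\label{sec:proc}

Fix $\delta\in(0,1/2)$ and integers $k\ge2$, $J\ge1$. Put
\begin{equation}\label{sizes}
N=\big\lceil\max\{m/2,\ 4\log(4kG)\}\big\rceil,\qquad n_0=\lceil6\kappa N\rceil .
\end{equation}

\begin{description}
\item[Step 1] Use $\lceil C\kappa\{\dd+\log(G/\delta)\}\rceil$ observations to select pilots $S_g\in\mathcal N_g$ such that, with probability at least $1-\delta$,
\begin{equation}\label{pilot}
\max_{g\le G}|S_g-\Sigma_g|_{\Sigma_g}\le1/100 .
\end{equation}
The selection rule is given in the proof of Lemma \ref{lem:pilot}.

\item[Step 2] Take $J(k+1)$ further batches of $n_0$ observations each, and form
\[
X_{gt}=z_{gt}z_{gt}^T+\tfrac12S_g^{1/2}W_{gt}S_g^{1/2}.
\]
The $W_{gt}$ are independent standard Gaussian elements of the space of symmetric matrices with the Frobenius inner product. Their only purpose is to give the data a density.

\item[Step 3] Given the pilots, choose a randomized $\mathcal V$-valued function $\widehat T$ of the $X_{gt}$ that satisfies
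\begin{equation}\label{LP}
E\,\varrho\big(\widehat T,\theta(\Sigma)\big)\le13J\rho_T(\Sigma)+4\epsilon
\end{equation}
for every law of these batches allowed by Assumptions \ref{a1}--\ref{a2} and \eqref{pilot}.
\end{description}

The pilot needs only constant accuracy, because the rate of convergence comes from $T$. Step 3 is a system of linear inequalities in the decision rule. The work lies in proving that it has a solution.

\section{Theoretical analysis}\label{sec:theory}

\subsection{The comparison theorem}

\begin{thm}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, let $T$ be any estimator based on $m$ observations, and let $\delta\in(0,1/2)$. Suppose that the integers $k\ge2$, $J\ge1$ satisfy $k^J\ge HD/\epsilon$, and that
\begin{equation}\label{n}
n\ge C\kappa\Big\{Jk\big(m+\log(kG)\big)+\dd+\log(1/\delta)\Big\}.
\end{equation}
Then Steps 1--3 can be carried out. Simultaneously for all $\Sigma\in\mathcal C$ and all laws satisfying Assumption \ref{a1},
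\begin{equation}\label{main}
E\,\varrho\big(\widehat T,\theta(\Sigma)\big)\le13J\,\rho_T(\Sigma)+4\epsilon+D\delta .
\end{equation}
\end{thm}

With $k=2$, both the risk and the sample size are inflated by a factor of order $\log(HD/\epsilon)$. The size of the net thus enters through a double logarithm. With $J$ fixed, the risk is inflated by a constant, and $k$ is of order $(HD/\epsilon)^{1/J}$.

The proof rests on four lemmas. The first provides the pilot.

\begin{lem}\label{lem:pilot}
Under Assumptions \ref{a1} and \ref{a2}, there is a selection rule with the property required in Step 1.
\end{lem}

For the other three, fix the pilots. A \emph{state} $\omega$ is a joint law of the batches in Step 2 that is allowed by Assumptions \ref{a1}--\ref{a2} and \eqref{pilot}. It determines $\Sigma$ and $\theta=\theta(\Sigma)$. Let $X$ denote any one batch, and put
\[
K=(1+e^{-N/4})^{2G}.
\]
By \eqref{sizes}, $K\le e^{1/(2k)}\le1+1/k$.

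\begin{lem}\label{lem:quad}
For every bounded measurable real function $\phi$ of $\Xi$ there is a function $\mathcal L\phi$ of $X$, not depending on the state, such that in every state and for every $c\in\mathbb R$,
\[
E\{\mathcal L\phi(X)-c\}^2\le K\,E\{\phi(\Xi)-c\}^2 .
\]
\end{lem}

The operator $\mathcal L$ has a signed kernel, so it cannot be applied to an estimator with values in a metric space. We use it to compare information instead.

\begin{lem}\label{lem:info}
Let $\omega$ have a finitely supported prior. Let $V$ take finitely many values and be independent of $(X,\Xi)$ given $\omega$. Then
\[
I(V;\omega\mid X)\le K\,I(V;\omega\mid\Xi).
\]
\end{lem}

For $\lambda>0$, a probability vector $\mu$ on $\mathcal V$ and a prior $\pi$, define
\begin{equation}\label{F}
f_{\lambda,\mu}(x)=-\frac1\lambda\log\sum_{v\in\mathcal V}\mu_ve^{-\lambda\varrho(v,x)},
\qquad F_\lambda(\pi)=\min_\mu E_\pi f_{\lambda,\mu}(\theta).
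\end{equation}
One can read $F_\lambda(\pi)$ as the smallest total cost of estimating $\theta$ when information about it can be bought at price $1/\lambda$ per nat. This cost is small when $\lambda$ is large. When $\lambda\le1/D$ it is comparable to the Bayes risk with no further information. The next lemma allows the price to be raised.

\begin{lem}\label{lem:round}
Let $\pi$ be a finitely supported prior on states, and let $\pi'$ be the posterior after $k+1$ batches. For every $\lambda>0$,
\[
E\,F_{\lambda/k}(\pi')\le F_\lambda(\pi)+8\,E_\pi\rho_T(\Sigma).
\]
\end{lem}

\subsection{Approximate factor models}

Following Fan, Wang and Zhong (2016), we first work with the joint vector $z_t=(y_t^T,f_t^T)^T$. Its covariance $\Sigma_z$ determines $B$, $\Sigma_f$, $\Sigma_u$ and $\Sigma_y=B\Sigma_fB^T+\Sigma_u$. Let $\mathcal F$ be the set of $\Sigma_z$ for which $\|B\|_\infty\le M$, the eigenvalues of $\Sigma_f$ and $\Sigma_u$ lie in $[1/M,M]$, and each row of $\Sigma_u$ has at most $s$ nonzero entries. Assume $p\ge\max(r,2)$.

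\begin{cor}\label{cor1}
Let $\mathcal C$ be any subset of $\mathcal F$, and let the vectors $(u_t,f_t)$ satisfy Assumption \ref{a1} with $G=1$. Let $\theta$ be one of $\Sigma_y,\Sigma_y^{-1},\Sigma_u,\Sigma_u^{-1}$, and let $\varrho$ be induced by any norm bounded by $p^2\|\cdot\|_\infty$. There is a constant $C_M$ such that, if
\[
n\ge C_M\,\kappa\{m\log n+p(r+s)\log p\},
\]
then for every estimator $T$ based on $m$ observations there is an estimator $\widehat T$ with
\[
E\,\varrho(\widehat T,\theta)\le C_M(\log n)\,\rho_T(\Sigma_z)+n^{-10}
\]
for all $\Sigma_z\in\mathcal C$ and all such laws.
\end{cor}

The admissible norms include the max norm, the matrix $\ell_1$ norm and all Schatten norms. The subset $\mathcal C$ may encode sparse or clustered loadings, unknown industry blocks or shape constraints. Any gain that a Gaussian estimator draws from such structure is retained up to the logarithms.

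Independence across groups removes the requirement that $n$ exceed $p$.

\begin{cor}\label{cor2}
In model \eqref{model}, let the $u_t$ be centered, iid and independent of the sequence $(f_t)$. Suppose that $u_t$ consists of known independent groups of size at most $s$, that $\max_iEu_{it}^4\le M$, and that the eigenvalues of $\Sigma_u$ lie in $[1/M,M]$. Let $\Sigma_u$ range over any set of such matrices, let $\theta(\Sigma_u)$ satisfy Assumption \ref{a3}, and let $T$ be based on $m$ draws from $N(0,\Sigma_u)$. If $k,J,\delta$ are as in Theorem \ref{thm:main} and
\[
n\ge C_{s,M}(r+1)\big\{Jk\big(m+\log(kp)\big)+\log(1/\delta)\big\},
\]
then some estimator based on $(y_t,f_t)_{t\le n}$ satisfies \eqref{main} with $\Sigma=\Sigma_u$. No condition is needed on $B$ or on the moments of $f_t$.
\end{cor}

\subsection{Limits of the comparison}

One might hope to prove Theorem \ref{thm:main} by converting the data into an approximately Gaussian sample and running $T$ on it. One might also hope to remove $\dd$ from \eqref{n}. The next theorem rules out both.

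\begin{thm}\label{thm:lower}
(i) Let $n\ge m\ge1$ and $\zeta=\exp(-cp\,m^2/n^2)$. There is a set $\mathcal C$ of $2^p$ diagonal $p\times p$ matrices and a metric on $\mathcal M=\mathcal C$ with the following properties. Some estimator based on $m$ Gaussian observations has risk at most $1+\zeta$ throughout $\mathcal C$. Every estimator based on $n$ iid observations has risk at least $2(1-\zeta)$ for some law satisfying Assumption \ref{a1} with $G=p$ and $\kappa=2$.

(ii) For every $\beta\in(0,1)$ there is $c_\beta>0$ such that the following holds for infinitely many $p$. There are integers $n\ge p^\beta$ and $m\le np^{-c_\beta}$, and a set $\mathcal C$ of at most $e^p$ diagonal matrices between $I_p$ and $2I_p$, any two of which are at the same spectral distance $D>0$. Some estimator based on $m$ Gaussian observations has spectral risk at most $D/p$ throughout $\mathcal C$. Every estimator based on $n$ iid observations has spectral risk at least $D/2$ for some law satisfying Assumption \ref{a1} with $G=1$ and $\kappa=10$.
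\end{thm}

By part (i), a risk factor below $2$ can require a factor of order $\sqrt p$ in the sample size. General metrics therefore behave differently from the squared error of Lemma \ref{lem:quad}. By part (ii), $\dd$ cannot be replaced by any smaller power of $\dd$, even for the spectral norm in a strict factor model. The same example shows that independence across groups cannot be weakened to zero correlation.

\appendix
\section{Appendix}

We repeatedly use the following fact. If $0\prec S\preceq cS'$, then for symmetric $A$,
\begin{equation}\label{mono}
\|S^{1/2}AS^{1/2}\|_F\le c\|S'^{1/2}AS'^{1/2}\|_F,\qquad |A|_{S'}\le c|A|_S .
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{lem:pilot}]
We use a tournament over the net, in the manner of Le Cam and Birg\'e. Fix a group, drop its index, and put $\eta_0=1/1500$. For distinct $S,S'\in\mathcal N$, let
\[
R=S+S',\qquad A_{S,S'}=R^{-1}(S'-S)R^{-1}/|S'-S|_R .
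\]
Then $\|R^{1/2}A_{S,S'}R^{1/2}\|_F=1$ and $\tr\{A_{S,S'}(S'-S)\}=|S'-S|_R$.

Let $\widehat a_{S,S'}$ be the median of the block means of $z_t^TA_{S,S'}z_t$. Use the same odd number of blocks for all pairs, so that $\widehat a_{S',S}=-\widehat a_{S,S'}$. Say that $S$ \emph{passes} if
\[
|\widehat a_{S,S'}-\tr(A_{S,S'}S)|\le2\eta_0\quad\text{for all }S'\ne S .
\]
Select a matrix that passes, or an arbitrary element of $\mathcal N$ if none does.

Choose $S_*\in\mathcal N$ with $|\Sigma-S_*|_{S_*}\le\eta_0$. For $A=A_{S_*,S'}$, \eqref{kappa} and \eqref{mono} give $\Var(z_t^TAz_t)\le4\kappa$ and $|\tr\{A(\Sigma-S_*)\}|\le\eta_0$. By Chebyshev's inequality, the mean of a block of length $\lceil16\kappa/\eta_0^2\rceil$ is within $\eta_0$ of $\tr(A\Sigma)$ with probability at least $3/4$. With at least $8\{\dd+\log(G/\delta)\}$ blocks, Hoeffding's inequality and a union bound over $S'$ show that $S_*$ passes with probability at least $1-\delta/G$.

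If $S$ and $S_*$ both pass, then $|S-S_*|_{S+S_*}\le4\eta_0$. This implies $S\preceq2S_*$, so $|S-S_*|_{S_*}\le12\eta_0$ by \eqref{mono}. Since $S_*\preceq\Sigma/(1-\eta_0)$, we get $|S-\Sigma|_\Sigma\le13\eta_0/(1-\eta_0)<1/100$. A union bound over the groups finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:quad}]
First let $G=1$, and put $\nu=m/2\le N$ and $\eta=1/100$.

\emph{Construction.} Let $h(\Gamma)$ be the mean of $\phi$ under $N(0,\Gamma)^{\otimes m}$. It is real analytic on the positive definite cone. Let $\bar h$ be its Taylor polynomial of degree $N-1$ at the pilot $S$. Define
\begin{equation}\label{lift}
\mathcal L\phi(X)=\sum_{j<N}\frac1{n_0^{\underline j}}\sum_{t_1<\dots<t_j}\nabla^j\bar h(\Gamma)[X_{t_1}-\Gamma,\dots,X_{t_j}-\Gamma].
\end{equation}
The right side is symmetric in $X_1,\dots,X_{n_0}$ and affine in each of them. It equals $\bar h(x)$ when all of them equal $x$. By polarization these properties determine it, so it does not depend on $\Gamma$.

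The map $\mathcal L$ is linear and fixes constants. It also commutes with invertible linear changes of the coordinates of $z$. We may therefore assume that $c=0$, $\Sigma=I$, $\|S-I\|_F\le\eta$ and $E\phi(\Xi)^2=1$.

\emph{The heavy-tailed second moment.} By \eqref{kappa} and \eqref{mono}, each $X_t$ has mean $I$ and covariance operator at most $(\kappa+\frac12)$ times the identity. Take $\Gamma=I$ in \eqref{lift}. Terms belonging to different sets $\{t_1,\dots,t_j\}$ are then orthogonal. Since $n_0-N\ge4N(\kappa+\frac12)$,
\begin{equation}\label{ustat}
E\{\mathcal L\phi(X)\}^2\le\sum_{j<N}\frac{(\kappa+\frac12)^j\|\nabla^j\bar h(I)\|_F^2}{j!\,n_0^{\underline j}}
\le\sum_{j<N}\frac{\|\nabla^j\bar h(I)\|_F^2}{j!\,(4N)^j}.
\end{equation}

\emph{The Gaussian second moment.} We claim that
\begin{equation}\label{wishart}
\sum_{j\ge0}\frac{\|\nabla^jh(I)\|_F^2}{j!\,(\nu)_j}\le1 .
\end{equation}
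Let $\Lambda_A$ be the likelihood ratio of $N(0,I+A)^{\otimes m}$ to $N(0,I)^{\otimes m}$. Near $A=0$ it is a smooth $L_2$-valued function of $A$, and a Gaussian integral gives
\begin{equation}\label{det}
E\Lambda_A\Lambda_{A'}=\det(I-AA')^{-\nu}=\exp\Big\{\nu\sum_{i\ge1}\frac{\tr\{(AA')^i\}}{i}\Big\}.
\end{equation}
Let $\ell_j$ be the $j$th derivative of $\Lambda_A$ at $0$, viewed as a linear map from symmetric $j$-tensors to $L_2$. Expand \eqref{det} by the exponential formula for permutations. Each term has the same degree in $A$ as in $A'$, so the ranges of the $\ell_j$ are mutually orthogonal. The terms of degree $j$ give
\[
E\,\ell_j(A^{\otimes j})\,\ell_j(A'^{\otimes j})=j!\sum_{\sigma}\nu^{\mathrm{cyc}(\sigma)}\tr\big(P_\sigma A^{\otimes j}A'^{\otimes j}\big).
\]
Here $\sigma$ runs over the permutations of $j$ objects and $\mathrm{cyc}(\sigma)$ is its number of cycles. Tensor powers are identified isometrically with Kronecker powers, and $P_\sigma$ is the orthogonal matrix that permutes the $j$ factors.

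This identity extends bilinearly to all symmetric tensors $\mathbf A$. We have $|\tr(P_\sigma\mathbf A^2)|\le\|\mathbf A\|_F^2$ and $\sum_\sigma\nu^{\mathrm{cyc}(\sigma)}=(\nu)_j$. Hence $E\ell_j(\mathbf A)^2\le j!(\nu)_j\|\mathbf A\|_F^2$. Since $\nabla^jh(I)[\mathbf A]=E\phi\,\ell_j(\mathbf A)$, the $j$th term of \eqref{wishart} is at most the squared norm of the projection of $\phi$ on the range of $\ell_j$. Bessel's inequality proves \eqref{wishart}.

\emph{The truncation error.} By \eqref{wishart}, the Taylor series of $h$ at $I$ converges on the open Frobenius unit ball around $I$. It equals $h$ there by analyticity. Since $N+1\le2N$ and $\nu+N\le2N$, for $\|A\|_F\le\eta$ we obtain
\begin{align*}
\|\nabla^Nh(I+A)\|_F&\le\sum_{i\ge0}\sqrt{(N+i)!\,(\nu)_{N+i}}\;\frac{\eta^i}{i!}\\
&\le\sqrt{N!\,(2N)^N}\sum_{i\ge0}(2N)_i\frac{\eta^i}{i!}
=\sqrt{N!\,(2N)^N}\,(1-\eta)^{-2N}=:M_N .
\end{align*}
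Let $R_j=\nabla^jh(I)-\nabla^j\bar h(I)$ for $j<N$. Taylor's theorem for $\nabla^jh$ on the segment from $S$ to $I$ gives $\|R_j\|_F\le M_N\eta^{N-j}/(N-j)!$. Writing $i=N-j$ and using $\binom Ni\le N^i/i!$,
\[
\sum_{j<N}\frac{\|R_j\|_F^2}{j!\,(4N)^j}
\le\frac{2^{-N}}{(1-\eta)^{4N}}\sum_{i=1}^N\binom Ni\frac{(4N\eta^2)^i}{i!}
\le\frac{2^{-N}e^{4N\eta}}{(1-\eta)^{4N}}\le e^{-N/2}.
\]
Also $(\nu)_j\le(4N)^j$ for $j<N$. Thus \eqref{ustat}, \eqref{wishart} and the triangle inequality give $E\{\mathcal L\phi(X)\}^2\le(1+e^{-N/4})^2$.

\emph{Several groups.} For fixed data, the one-group operator is integration against a finite signed measure, namely a polynomial times a Gaussian density. Let $\mathcal L$ be the product of these operators over the groups. The groups are independent under both sampling laws. We can therefore apply the one-group inequality $G$ times, each time with the arguments of the other groups held fixed. This gives the constant $K$.
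\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:info}]
Put $Q_v=P(V=v\mid\omega)$ and $\psi(x)=x\log x$. For $Z=X$ or $Z=\Xi$,
\[
I(V;\omega\mid Z)=\sum_vE\big\{\psi(Q_v)-\psi(E[Q_v\mid Z])\big\}.
\]
For $x\in[0,1]$,
\[
\psi(x)=\int_0^\infty\Big(\frac{x}{1+\tau}-1+\frac{\tau}{x+\tau}\Big)d\tau ,
\]
and the integrand has constant sign. The affine terms cancel in expectation. With $w=w_{v,\tau}(\omega)=Q_v+\tau$, this gives
\[
I(V;\omega\mid Z)=\sum_v\int_0^\infty\tau\,E\Big\{\frac1w-\frac1{E[w\mid Z]}\Big\}d\tau .
\]
Completing the square shows that
\[
E\Big\{\frac1w-\frac1{E[w\mid Z]}\Big\}=\min_\phi E\big[w\{\phi(Z)-1/w\}^2\big],
\]
and the minimum is attained by the bounded function $1/E[w\mid Z]$.

Take the minimizer $\phi$ for $Z=\Xi$. In each state, apply Lemma \ref{lem:quad} with $c=1/w(\omega)$. Multiply by $w(\omega)$ and average over the prior. The minimum for $X$ is then at most $K$ times the minimum for $\Xi$. Integrating over $\tau$ and summing over $v$ completes the proof.
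\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:round}]
Write $\bar\rho=E_\pi\rho_T(\Sigma)$, which we may assume finite. The function $f_{\lambda,\mu}$ is $1$-Lipschitz on $\mathcal M$. The Gibbs variational formula states that
\begin{equation}\label{gibbs}
f_{\lambda,\mu}(x)=\min_Q\Big\{\sum_vQ_v\,\varrho(v,x)+\lambda^{-1}\KL(Q\,\|\,\mu)\Big\},
\end{equation}
with minimizer $Q_v(x)\propto\mu_ve^{-\lambda\varrho(v,x)}$.

Let $\mu$ attain $F_\lambda(\pi)$. Given $\omega\sim\pi$, draw independently $V\sim Q(\theta)$, a Gaussian sample $\Xi$, and the batches $X^1,\dots,X^{k+1}$. Write $T=T(\Xi)$ and $X^{1:j}=(X^1,\dots,X^j)$. The variables $V$ and $\Xi$ are used only in the analysis. By \eqref{gibbs},
\begin{equation}\label{dist}
E\varrho(V,\theta)\le F_\lambda(\pi).
\end{equation}

\emph{The first batch.} On the support of $\mu$ we have $|\log Q_v(x)-\log Q_v(x')|\le2\lambda\varrho(x,x')$. Among probability vectors depending only on $\Xi$, the conditional law of $V$ minimizes the expected divergence from $Q(\theta)$. Hence
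\[
I(V;\omega\mid\Xi)\le E\,\KL\big(Q(\theta)\,\|\,Q(T)\big)\le2\lambda\bar\rho .
\]
Put $a_j=I(V;\omega\mid X^{1:j})$. This sequence is nonnegative, and it is nonincreasing because $V$ is independent of the data given $\omega$. Lemma \ref{lem:info} and $K\le3/2$ give $a_1\le3\lambda\bar\rho$.

\emph{The next $k$ batches.} Apply Lemma \ref{lem:info} to the posterior given $X^{1:j}$, and average. This yields $a_{j+1}\le K\,I(V;\omega\mid X^{1:j},\Xi)$. By the chain rule and $1-1/K\le1/k$,
\[
I(V;\Xi\mid X^{1:j})=a_j-I(V;\omega\mid X^{1:j},\Xi)\le a_j-a_{j+1}+a_1/k .
\]
The right sides sum to at most $2a_1$ over $j=1,\dots,k$. So for some nonrandom $j\le k$,
\begin{equation}\label{small}
I(V;\Xi\mid X^{1:j})\le6\lambda\bar\rho/k .
\end{equation}

\emph{Raising the price.} Let $\mu'$ be the law of $V$ given $X^{1:j}$, and let $Q'$ be its law given $(X^{1:j},\Xi)$. Then $E\,\KL(Q'\|\mu')=I(V;\Xi\mid X^{1:j})$. Use $Q'$ as a candidate in \eqref{gibbs} at the point $x=T$. By \eqref{dist} and \eqref{small},
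\[
Ef_{\lambda/k,\mu'}(T)\le E\varrho(V,T)+\frac k\lambda I(V;\Xi\mid X^{1:j})\le F_\lambda(\pi)+7\bar\rho .
\]
The Lipschitz property gives $Ef_{\lambda/k,\mu'}(\theta)\le F_\lambda(\pi)+8\bar\rho$.

Let $\pi^j$ be the posterior given $X^{1:j}$. Since $\mu'$ depends only on $X^{1:j}$, it is a candidate in the definition of $F_{\lambda/k}(\pi^j)$. Therefore $EF_{\lambda/k}(\pi^j)\le F_\lambda(\pi)+8\bar\rho$. Finally, $F_{\lambda/k}$ is a minimum of linear functions and so is concave. Since $E[\pi'\mid X^{1:j}]=\pi^j$, Jensen's inequality gives $EF_{\lambda/k}(\pi')\le EF_{\lambda/k}(\pi^j)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Condition \eqref{n} provides the observations needed in Steps 1 and 2. Fix the pilots. Discard the states with $\rho_T(\Sigma)=\infty$, for which \eqref{LP} is void.

Let $\pi$ be a finitely supported prior on states, and put $\lambda_0=H/\epsilon$. Taking $\mu$ uniform in \eqref{F} gives $F_{\lambda_0}(\pi)\le2\epsilon$. Apply Lemma \ref{lem:round} $J$ times, each time to the current posterior and $k+1$ new batches. The posterior mean of $\rho_T(\Sigma)$ always has expectation $E_\pi\rho_T(\Sigma)$. With $\lambda=\lambda_0k^{-J}$, the final posterior $\pi^*$ therefore satisfies
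\[
EF_\lambda(\pi^*)\le2\epsilon+8J\,E_\pi\rho_T(\Sigma).
\]
By assumption $\lambda D\le1$. For $x\in\theta(\mathcal C)$, the inequality $-\log y\ge1-y$ gives
\[
f_{\lambda,\mu}(x)\ge\frac1\lambda\sum_v\mu_v\big(1-e^{-\lambda\varrho(v,x)}\big)\ge(1-e^{-1})\sum_v\mu_v\,\varrho(v,x).
\]
Hence $\min_vE_{\pi^*}\varrho(v,\theta)\le F_\lambda(\pi^*)/(1-e^{-1})$. It follows that
\begin{equation}\label{bayes}
\text{the Bayes risk under $\pi$ is at most }E_\pi\{13J\rho_T(\Sigma)+4\epsilon\}.
\end{equation}

We now pass from priors to a single rule. Every state has a Lebesgue density. The randomized $\mathcal V$-valued rules form a convex, weak-$*$ compact subset of $(L_\infty)^{\mathcal V}$. The risk in each state is an affine, weak-$*$ continuous function on this set.

For finitely many states, the attainable risk vectors thus form a compact convex set. Suppose that none of them satisfies \eqref{LP}. Strict separation from the set of vectors that do satisfy \eqref{LP} gives nonnegative weights on these states. After normalization, the weights form a prior that contradicts \eqref{bayes}. So every finite subfamily of the inequalities \eqref{LP} has a solution, and by compactness the whole family has one.

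The pilots take finitely many values, so choosing one rule for each value defines a measurable estimator. They are independent of the later observations. Conditionally on pilots satisfying \eqref{pilot}, the bound \eqref{LP} holds. By Lemma \ref{lem:pilot}, the remaining pilots have probability at most $\delta$, and the loss is always at most $D$. This proves \eqref{main}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor1}]
Constants in this proof depend on $M$. The vector $z_t$ is an invertible linear image of $(u_t,f_t)$, so it satisfies Assumption \ref{a1}. This linear map and its inverse have norm at most $1+\|B\|\le1+Mp$. Hence $\lambda_{\min}(\Sigma_z)\ge p^{-C}$.

There are at most $p^{ps}$ possible supports for $\Sigma_u$, and each leaves at most $pr+r^2+ps$ bounded parameters. Rounding these to a grid of mesh $p^{-C'}$ verifies Assumption \ref{a2} with $\dd\le Cp(r+s)\log p$.

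Since $p\le n$, Assumption \ref{a3} holds with $\epsilon=n^{-11}$, $D=n^C$ and $H=Cp^2\log n$. Apply Theorem \ref{thm:main} with $k=2$, $J=\lceil\log_2(HD/\epsilon)\rceil=O(\log n)$ and $\delta=n^{-11}/D$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor2}]
Split the time points into sets of size $r+1$. In each set, use the factors alone to choose a unit vector $(a_t)$ with $\sum a_tf_t=0$. Put $z=\sum a_ty_t=\sum a_tu_t$.

Given the factors, these vectors are independent, their groups are independent, and their covariance is $\Sigma_u$. Each coordinate has fourth moment at most $4M$. By the Cauchy--Schwarz inequality, the ratio of the variance in \eqref{kappa} to the squared norm on its right side is at most
\[
E(z_g^T\Sigma_g^{-1}z_g)^2\le4M^3s^2 .
\]
Assumption \ref{a2} holds with $\dd$ depending only on $s$ and $M$, and $G\le p$. The estimator of Theorem \ref{thm:main} is valid for all these conditional laws at once. Apply it conditionally on the factors and take expectations.
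\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
(i) Index $\mathcal C$ by $x\in\{0,1\}^p$, with $\Sigma_{ii}=1+ax_i$ and $0<a\le m^{-1/2}$. The density of $\log\chi^2_m$ is at least $c\sqrt m$ within distance $m^{-1/2}$ of its median. Estimate $x_i$ by comparing $\sum_{t\le m}\xi_{it}^2$ with $\sqrt{1+a}$ times the median of $\chi_m^2$. Each bit is then correct with probability at least $\frac12+\gamma$, where $\gamma=c_0a\sqrt m$ and $c_0\le\frac12$ is universal. Choose $a=c_0\sqrt m/(2n)$. Then $na^2=\gamma/2$ and $\gamma=c_0^2m/(2n)$.

For $x\ne x'$, put $\varrho(x,x')=1$ if their Hamming distance is at most $p(1-\gamma)/2$, and $\varrho(x,x')=2$ otherwise. This is a metric. By Hoeffding's inequality, the Gaussian risk is at most $1+e^{-p\gamma^2/2}$.

For the heavy-tailed laws, let $z_{it}=\varepsilon_{it}(1+x_ib_{it}/a)^{1/2}$. The $\varepsilon_{it}$ are fair signs, the $b_{it}$ are Bernoulli$(a^2)$, and all are independent. Then $Ez_{it}^2=1+ax_i$ and $\Var(z_{it}^2)\le1$.

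Under the uniform prior, the bits are independent given the data. The number of bits guessed correctly by any estimator is therefore stochastically dominated by the number for the coordinatewise Bayes rule. The latter is binomial, with success probability at most $(1+na^2)/2=\frac12+\gamma/4$. A loss below $2$ requires at least $p(1+\gamma)/2$ correct bits, which has probability at most $e^{-p\gamma^2/8}$. This proves (i).

(ii) We use the restriction of a Reed--Muller codeword to a random line, a standard device in local decoding (Yekhanin, 2012). Fix an integer $d\ge3$ and let $q$ be a large prime. Put
\[
p=q^{d+1},\qquad \ell=\lfloor q^{1-1/d}\rfloor\le q/2,\qquad L=\binom{\ell+d}{d},\qquad D=q^{-(d-1)/2}.
\]
Index the coordinates by $(x,y)\in\mathbb F_q^d\times\mathbb F_q$. For each of the $q^L$ polynomials $\varphi$ on $\mathbb F_q^d$ of degree at most $\ell$, let $\Sigma^\varphi$ be diagonal with entries $1+D\,\mathbf 1\{\varphi(x)=y\}$. Any two of these matrices are at spectral distance $D$, and $q^L\le e^p$ for large $q$.

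\emph{Gaussian data.} By the Schwartz--Zippel lemma, two distinct polynomials differ at no fewer than $q^d/2$ points. The corresponding matrices therefore differ in at least $q^d$ entries. The Hellinger affinity of $N(0,1)$ and $N(0,1+D)$ is
\[
\{1-D^2/(2+D)^2\}^{1/4}\le e^{-D^2/36}.
\]
By a union bound, the maximum likelihood estimator errs with probability at most $q^Le^{-mq/36}$. For $m=\lceil72L(\log q)/q\rceil$ this is at most $q^{-L}\le1/p$.

\emph{Heavy-tailed data.} For each observation, draw $\alpha,\alpha'$ independently and uniformly from $\mathbb F_q^d$. Let $N_x$ be the number of $\tau\in\mathbb F_q$ with $\alpha+\tau\alpha'=x$. With independent fair signs $\varepsilon_{x,y}$, put
\[
w_{x,y}=1+D^{-1}N_x\mathbf 1\{\varphi(x)=y\},\qquad z_{x,y}=\varepsilon_{x,y}\sqrt{w_{x,y}} .
\]
Since $EN_x=D^2$, the covariance of $z$ is $\Sigma^\varphi$. The $q$ points $\alpha+\tau\alpha'$ are uniform and pairwise independent. Hence, for any coefficients $c_{x,y}$,
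\[
\Var\Big(\sum c_{x,y}w_{x,y}\Big)\le D^{-2}q^{1-d}\sum_xc_{x,\varphi(x)}^2\le\sum c_{x,y}^2 .
\]
In particular $Ew_i^2\le5$ for every coordinate $i$. Orthogonality of the products of signs now gives
\[
\Var(z^TAz)\le\sum_iA_{ii}^2+2\sum_{i\ne j}A_{ij}^2\,Ew_iw_j\le10\|A\|_F^2 .
\]
As $\Sigma^\varphi\succeq I$, \eqref{kappa} holds with $\kappa=10$.

Take $n=\lfloor(L-1)/(\ell+1)\rfloor$ and the uniform prior on $\varphi$. Reveal the $n$ lines, the signs, and the restrictions of $\varphi$ to the lines. Together these determine the data. Each restriction is a univariate polynomial of degree at most $\ell$, so fewer than $L$ linear constraints on $\varphi$ are revealed. The posterior is thus uniform on at least $q$ matrices at mutual distance $D$. Averaging the triangle inequality over pairs shows that every estimate has posterior risk at least $D/2$.

Finally, for fixed $d$ we have $n\asymp q^{(d-1)^2/d}$ and $m/n\asymp q^{-1/d}\log q$. Choose $d$ with $(d-1)^2/\{d(d+1)\}>\beta$, and take $c_\beta=1/\{2d(d+1)\}$.
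\end{proof}

\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.
\item Avella-Medina, M., Battey, H., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. \emph{Biometrika} 105.
\item Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv preprint.
\item Berger, T. (1971). \emph{Rate Distortion Theory}. Prentice-Hall.
\item Cai, T. T., Ren, Z. and Zhou, H. H. (2016). Estimating structured high-dimensional covariance and precision matrices: optimal rates and adaptive estimation. \emph{Electron. J. Stat.} 10.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
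\item Cherapanamjeri, Y. and Lee, D. (2024). Heavy-tailed contamination is easier than adversarial contamination. arXiv:2411.15306.
\item Fan, J., Liao, Y. and Mincheva, M. (2011). High-dimensional covariance matrix estimation in approximate factor models. \emph{Ann. Statist.} 39.
\item Fan, J., Wang, W. and Zhong, Y. (2016). Robust covariance estimation for approximate factor models. arXiv:1602.00719.
\item Faraut, J. and Kor\'anyi, A. (1990). Function spaces and reproducing kernels on bounded symmetric domains. \emph{J. Funct. Anal.} 88.
\item Ke, Y., Minsker, S., Ren, Z., Sun, Q. and Zhou, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. \emph{Statist. Sci.} 34.
\item K\"orner, J. and Marton, K. (1977). Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland.
\item Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory} 64.
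\item McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{Proc. FOCS}.
\item Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$--$L_2$ norm equivalence. \emph{Ann. Statist.} 48.
\item Oliveira, R. I. and Rico, Z. F. (2024). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. \emph{Ann. Statist.} 52.
\item Ozminkowski, S., Jiang, H. and Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.
\item Peng, T., Prasadan, A. and Neykov, M. (2026). Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063.
\item Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA}.
\item Yekhanin, S. (2012). Locally decodable codes. \emph{Found. Trends Theor. Comput. Sci.} 6.
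\item Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
\end{description}

\end{document}
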